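# How Much Can a Random Decision Reduce Risk? Sharp Bounds for Convex Risk Measures and Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delage, Kuhn and Wiesemann showed that a random decision can be strictly less risky than every deterministic one. We determine how large this advantage can be. We consider losses in $[0,1]$, which may depend on an ambiguous state and on independent noise with a known distribution. Risk is the worst case of a law invariant convex monetary risk measure over a convex ambiguity set that is closed in total variation. For each such set, the supremum of the advantage over all feasible sets and all such risk measures is exactly
$$\max\Big\{\frac12-\frac1{4\kappa},\ 1-\frac1\kappa\Big\}.$$
Here $\kappa$ is the least factor by which some member of the ambiguity set must be scaled to dominate all others. Without ambiguity, the supremum is one quarter. For ambiguity sets spanned by $k$ distributions, the largest cost of randomizing over only $n\ge k$ decisions is of order $k/n$. For finitely many scenarios, polyhedral ambiguity and any fixed accuracy, a near-optimal random decision can be computed in polynomial time, given oracles that solve risk-neutral problems and evaluate the risk measure.

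**Keywords:** risk measures; distributionally robust optimization; randomized decisions; stochastic dominance; approximation schemes

## 1 Introduction

How much should a manager pay for a pair of dice? Could she lose almost everything by refusing to roll them? Delage, Kuhn and Wiesemann (2019), henceforth DKW, showed that these questions are meaningful even when she has no opponent. Some convex risk measures prefer a lottery over projects to each individual project, and ambiguity aversion makes such preferences common. Most optimization models nevertheless search only over deterministic decisions. To judge this practice, we need to know how much it can cost.

**Example 1 (Capital Reserve).** *A manager must adopt one of two designs. Design 1 loses 0.5 million with probability 1%, and design 2 loses 1 million with probability 0.01%. Otherwise there is no loss. Her reserve must cover the average loss in the worst 1% of cases. Together with a credit line of 0.5 million, it must also cover the average loss in the worst 0.01% of cases. She thus minimizes*
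$$\max\{\mathrm{CVaR}_{1\%},\ \mathrm{CVaR}_{0.01\%}-0.5\}.$$
*Either design requires a reserve of 0.5. If she lets a fair coin decide, the two tail averages are 0.255 and 0.75, and the reserve falls to 0.255.*

The coin saves almost a quarter of the largest possible loss. One might expect larger savings from more designs, more elaborate lotteries or other convex risk measures. We prove that one quarter cannot be exceeded when probabilities are known, and we determine exactly how ambiguity changes this limit.

Throughout, losses are normalized to $[0,1]$, risk measures are law invariant, convex and monetary unless stated otherwise, and ambiguity sets are convex and closed in total variation. Our contributions are the following.

1. We prove a maximal inequality for stop-loss functions. It implies that, without ambiguity, every randomized strategy uses a pure strategy that is at most $1/4$ worse under all risk measures simultaneously. This constant is optimal.

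2. We compute the maximal value of randomization for every ambiguity set, allowing losses to depend on independent noise. It depends on the set through a single number $\kappa$. This is our main result.

3. We bound the cost of using a die with only $n$ sides. Without ambiguity, its supremum lies between $1/(4n)$ and $1/(2n)$. For ambiguity sets spanned by $k$ distributions, our bound is sharp if $n\le k$ and sharp up to a constant factor otherwise.

4. For finitely many scenarios and polyhedral ambiguity, we reduce the randomized problem, at any fixed accuracy, to polynomially many risk-neutral problems without ambiguity. Unless P = NP, the pure problem has no such polynomial-time reduction for any additive error below 1.

Section 2 reviews related work. Sections 3 and 4 compute the value of randomization without and with ambiguity. Section 5 treats finite dice, and Section 6 treats computation. Section 7 discusses commitment, and Section 8 concludes.

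## 2 A Survey of Related Work

Acciaio and Svindland (2013) showed that law invariant convex risk functions need not be concave in the distribution. DKW identified mixture-quasiconcavity as the property that makes randomization useless under known probabilities. They also showed that a maximally ambiguous random variable makes randomization useful for every ambiguity averse monetary risk measure with a continuity property. They gave no general upper bound on the gain, and they left tractable algorithms as an open direction.

The closest quantitative result is due to Delage and Saif (2022), who bound the gain in mixed-integer distributionally robust problems by the gain from a convex relaxation. That bound depends on the instance and can approach the entire loss range even without ambiguity. For example, let the pure losses be the indicators of $k$ equally likely events that partition the sample space. Convexification then lowers $\mathrm{CVaR}_{1/k}$ from $1$ to $1/k$. Other results concern expected values in particular models, such as minmax regret (Mastin et al. 2015), interdiction (Bertsimas et al. 2016), assortment planning (Wang et al. 2024) and pricing (Guan and Mišić 2023). We are not aware of an earlier sharp bound for the class of all convex risk measures.

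On the algorithmic side, Kawase and Sumita (2018) and Delage and Saif (2022) optimize worst-case expectations over randomized strategies, while Sadana and Delage (2023) treat the worst-case CVaR. Support bounds of Carathéodory type are known when finitely many expectations determine performance (Guan and Mišić 2023, Main and Randour 2025). A general convex risk measure depends on infinitely many expectations and may be neither convex nor concave in the mixing probabilities.

Several of our tools have precedents. Stochastic dominance between mixtures was studied by Fishburn (1974). Our test function is essentially the reciprocal of a shifted buffered probability of exceedance (Mafusalov and Uryasev 2018). Our extremal risk measures are adjusted expected shortfalls (Burzoni et al. 2022). Replacing an uncertainty set by one dominating member is the idea behind the midpoint heuristic in robust optimization (Aissi et al. 2009). Finally, our algorithm builds on the enumeration of approximate Pareto sets by Papadimitriou and Yannakakis (2000).

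## 3 The Value of Randomization under Stochastic Uncertainty

We use the model of DKW, written in terms of losses. A state $\xi$ is drawn from a distribution $\mathbb P$ on a measurable space $\Xi$. To make the model non-atomic, we adjoin an independent noise variable $v$ that is uniform on $[0,1]$. A *pure strategy* is a measurable loss $X(\xi,v)\in[0,1]$, and the *feasible set* $\mathcal X_0$ is any nonempty set of pure strategies. For losses in $[a,b]$, all our bounds are multiplied by $b-a$.

The randomization device produces a further independent uniform variable $u$. A *randomized strategy* is a jointly measurable function $X(\xi,v,u)$ such that $X_u=X(\cdot,\cdot,u)\in\mathcal X_0$ for all $u$. We write $\mathcal X$ for the set of randomized strategies and $F_X^{\mathbb P}$ for the distribution of $X$. Expectations $\mathbb E_{\mathbb P}$ also integrate over $v$ and $u$.

Let $\mathcal R$ be the class of law invariant risk measures on $\mathcal L_\infty([0,1])$ that are convex, nondecreasing in the loss, and increase by $t$ when a constant $t$ is added to the loss. We regard each $\varrho\in\mathcal R$ as a function of the distribution. An example is the average of the worst $\gamma$-fraction of losses,
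$$\mathrm{CVaR}_\gamma(F)=\min_{t\in\mathbb R}\ t+\frac{\pi_F(t)}{\gamma},\qquad\text{where}\quad \pi_F(t)=\int(x-t)_+\,\mathrm dF(x)$$
is the *stop-loss function* of $F$ (Rockafellar and Uryasev 2002).

We use one known property of $\mathcal R$. If $F$ and $G$ have bounded support and $\pi_G\le\pi_F$ on $\mathbb R$, then $\varrho(G)\le\varrho(F)$ for all $\varrho\in\mathcal R$. Bäuerle and Müller (2006) prove this under the Fatou property, which is automatic by Jouini et al. (2006).

**Lemma 1 (Comparison).** *Let $F$ and $G$ be distributions on $[0,1]$, and let $m\ge0$. If $\pi_G(t+m)\le\pi_F(t)$ for all $t\in[0,1]$, then $\varrho(G)\le\varrho(F)+m$ for all $\varrho\in\mathcal R$.*

*Proof.* For $t>1$, both sides of the assumed inequality vanish. For $t<0$, we have $\pi_G(t+m)\le\pi_G(m)-t\le\pi_F(0)-t=\pi_F(t)$. The above property therefore applies to $G$ shifted down by $m$. ∎

Lemma 1 requires a continuum of inequalities, whereas averaging over $u$ can guarantee only one. We therefore combine them into a single expectation.

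**Definition 1 (Test Function).** *For a distribution $F$ on $[0,1]$ and $m\in(0,1]$, let*
$$\ell_{F,m}(x)=\sup_{t\in[0,1]}\frac{(x-t-m)_+}{\pi_F(t)},$$
*with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.*

The function $\ell_{F,m}$ is convex and nondecreasing. For every distribution $G$ on $[0,1]$, its definition gives
$$\int\ell_{F,m}\,\mathrm dG\le1\quad\Longrightarrow\quad\pi_G(t+m)\le\pi_F(t)\quad\forall t\in[0,1].\tag{1}$$
This includes the case $\pi_F(t)=0$, in which $G$ can have no mass above $t+m$. Although $\ell_{F,m}$ can be arbitrarily large, its mean under $F$ obeys a universal bound.

**Theorem 1 (Maximal Inequality).** *For every distribution $F$ on $[0,1]$ and every $m\in(0,1]$,*
$$\int\ell_{F,m}\,\mathrm dF\ \le\ A(m):=\max_{N\in\{1,2,\dots\}}N(1-mN).$$

*Proof.* **Step 1: Finite support.** Let $f(\delta)=(1-m/\delta)_+$. For $s\in[0,1]$ and a finite measure $\mu$ with finite support in $(s,1]$, define
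$$\Phi(\mu,s)=\int\sup_{t\in[s,1]}\frac{(x-t-m)_+}{\pi_\mu(t)}\,\mu(\mathrm dx).$$
We claim that there are points $s=s_0<s_1<\dots<s_r\le1$ with
$$\Phi(\mu,s)\le\sum_{i=1}^r f(s_i-s_{i-1}).\tag{2}$$

We use induction on the number $J$ of atoms. The case $J=0$ is trivial. Otherwise, let the atoms be $x_1<\dots<x_J$, with masses $p_j>0$, and put $x_0=s$. Between consecutive points $x_i$, the function $\pi_\mu$ is affine and $t\mapsto(x_j-t-m)_+$ is convex. The latter also vanishes for $t\ge x_j$. Hence an inequality $(x_j-t-m)_+\le c\,\pi_\mu(t)$ holds on $[s,1]$ as soon as it holds at $x_0,\dots,x_{j-1}$. The supremum for $x=x_j$ is thus attained at some $t=x_{i(j)}$ with $i(j)<j$.

If $J=1$, this gives $\Phi(\mu,s)=f(x_1-s)$. If $J\ge2$, remove the atom $x_1$ from $\mu$ to obtain $\mu'$, and set
$$a=\sum_{j\ge2:\ i(j)=0}p_j(x_j-s-m)_+,\qquad b=\pi_{\mu'}(s),\qquad R=\sum_{j:\ i(j)\ge1}p_j\frac{(x_j-x_{i(j)}-m)_+}{\pi_\mu(x_{i(j)})}.$$
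Since $\pi_{\mu'}=\pi_\mu$ on $[x_1,1]$, we have $R\le\Phi(\mu',x_1)$ and $a/b+R\le\Phi(\mu',s)$. A ratio of sums is at most the larger of the individual ratios, so
$$\Phi(\mu,s)=\frac{p_1(x_1-s-m)_++a}{p_1(x_1-s)+b}+R\ \le\ \max\big\{f(x_1-s)+\Phi(\mu',x_1),\ \Phi(\mu',s)\big\}.$$
The induction hypothesis applies to both terms, which proves (2).

Suppose that $N\ge1$ of the intervals in (2) have lengths $\delta_i>m$. These lengths sum to at most 1, so $\sum_i1/\delta_i\ge N^2$. The right side of (2) is then at most $N-mN^2\le A(m)$. If there is no such interval, it is zero. Taking $s=0$ proves the theorem for finitely supported $F$, because an atom at 0 plays no role.

**Step 2: General distributions.** Let $T_r$ consist of the multiples of $2^{-r}$ in $[0,1]$. Obtain $F_r$ from $F$ by splitting the mass at each point between its two neighbors in $T_r$, preserving the mean. Then $\pi_{F_r}=\pi_F$ on $T_r$.

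Let $\ell_r(x)$ be the maximum of $(x-t-m)_+/\pi_F(t)$ over all $t\in T_r$ with $\pi_F(t)>0$, or zero if there is no such $t$. This function is convex and at most $\ell_{F_r,m}$. By Jensen's inequality and Step 1,
$$\int\ell_r\,\mathrm dF\le\int\ell_r\,\mathrm dF_r\le A(m).$$
If $x$ is in the support of $F$, then $\pi_F$ is positive and continuous on $[0,x)$, so $\ell_r(x)\uparrow\ell_{F,m}(x)$. Monotone convergence completes the proof. ∎

**Theorem 2 (One Quarter).** *For every $X\in\mathcal X$ there is $u\in[0,1]$ such that*
$$\varrho(F^{\mathbb P}_{X_u})\le\varrho(F_X^{\mathbb P})+\tfrac14\qquad\forall\varrho\in\mathcal R.$$
*No smaller constant is valid for all feasible sets, even if $u$ may depend on $\varrho$.*

*Proof.* Let $\ell=\ell_{F,1/4}$ with $F=F_X^{\mathbb P}$. Theorem 1 gives $\int_0^1\mathbb E_{\mathbb P}[\ell(X_u)]\,\mathrm du\le A(1/4)=1$. Some $u$ thus satisfies $\mathbb E_{\mathbb P}[\ell(X_u)]\le1$, and (1) and Lemma 1 apply. For sharpness, replace 1% and 0.01% in Example 1 by $\epsilon$ and $\epsilon^2$, where $\epsilon\le1/2$. Both designs then have risk $1/2$, while the coin toss has risk $1/4+\epsilon/2$. ∎

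## 4 The Value of Randomization under Distributional Ambiguity

Assume now that the distribution of $\xi$ is only known to lie in a nonempty convex set $\mathcal P$ that is closed in total variation. The variables $v$ and $u$ remain independent and uniform. In line with the representation in Theorem 12 of DKW, the risk of a strategy is
$$\rho(X)=\sup_{\mathbb P\in\mathcal P}\varrho(F_X^{\mathbb P}).$$
Let $\mathcal X^n\subseteq\mathcal X$ contain the strategies that mix at most $n$ pure strategies, with arbitrary probabilities.

**Definition 2 (Value of Randomization).** *Let*
$$V_n(\mathcal P)=\sup_{\varrho\in\mathcal R}\ \sup_{\mathcal X_0}\Big[\inf_{X\in\mathcal X^n}\rho(X)-\inf_{X\in\mathcal X}\rho(X)\Big].$$
*We call $V(\mathcal P)=V_1(\mathcal P)$ the maximal value of randomization.*

**Definition 3 (Ambiguity Factor).** *The ambiguity factor of $\mathcal P$ is*
$$\kappa=\inf\{c\ge1:\ \text{there is }\mathbb Q\in\mathcal P\text{ with }\mathbb P\le c\,\mathbb Q\text{ for all }\mathbb P\in\mathcal P\},$$
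*where $\inf\emptyset=\infty$.*

Thus $\log\kappa$ is the radius of $\mathcal P$ in the Rényi divergence of order infinity (van Erven and Harremoës 2014), with the center required to lie in $\mathcal P$.

**Example 2 (Ambiguity Factors).**

*(i) We have $\kappa=1$ exactly when $\mathcal P$ is a singleton, since $\mathbb P\le c\,\mathbb Q$ bounds the total variation distance between $\mathbb P$ and $\mathbb Q$ by $1-1/c$.*

*(ii) The convex hull of $k$ mutually singular distributions has $\kappa=k$. This covers the rainbow urn of DKW with $k$ colors.*

*(iii) If $\Xi=\{1,\dots,S\}$ and $\mathcal P$ is permutation invariant, then the uniform distribution is an optimal $\mathbb Q$, and $\kappa=S\max_{\mathbb P\in\mathcal P}\mathbb P_1$. For the $\chi^2$-ball $\frac1S\sum_s(S\mathbb P_s-1)^2\le r$ with $r\le S-1$, this gives $\kappa=1+\sqrt{r(S-1)}$.*

*(iv) A Wasserstein ball of positive radius on $\mathbb R^d$ has $\kappa=\infty$, because every point is an atom of one of its members.*

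**Theorem 3 (Main Result).** *For every nonempty convex ambiguity set $\mathcal P$ that is closed in total variation,*
$$V(\mathcal P)=\max\Big\{\frac12-\frac1{4\kappa},\ 1-\frac1\kappa\Big\}.$$

The second term is the larger one exactly when $\kappa>3/2$. As an illustration, suppose that the probabilities of at least two nominally equally likely scenarios are each known up to a relative error of 10%. Then $\kappa=1.1$, and the maximal value of randomization is $3/11$.

For the proof, define
$$\Gamma(c)=\max_{N\in\{1,2,\dots\}}\frac1N\Big(1-\frac1{cN}\Big),\qquad c\in(0,\infty].$$
Rearranging the inequality for each $N$ shows that, for finite $c$ and $m\in(0,1]$,
$$cA(m)\le1\iff m\ge\Gamma(c).\tag{3}$$
If $c\ge1$, then $y-y^2/c$ increases on $[0,1/2]$, so $N=1$ or $N=2$ is optimal. Theorem 3 therefore asserts that $V(\mathcal P)=\Gamma(\kappa)$.

The lower bound uses events whose worst-case probabilities cannot be attained simultaneously.

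**Lemma 2 (Competing Events).** *If $0<c<\kappa$, there are events $E_1,\dots,E_J\subseteq\Xi$ with $p_j:=\sup_{\mathbb P\in\mathcal P}\mathbb P(E_j)>0$ and a probability vector $\theta$ such that*
$$\sum_{j=1}^J\theta_j\frac{\mathbb P(E_j)}{p_j}\le\frac1c\qquad\forall\mathbb P\in\mathcal P.$$

The proof is in Appendix A.

**Proposition 1 (Lower Bound).** *We have $V_n(\mathcal P)\ge\Gamma(\kappa/n)$ for all $n\ge1$.*

*Proof.* Fix $0<c<\kappa$, the data from Lemma 2, an integer $N\ge1$ and $0<\epsilon<\min_jp_j$. Let $\mathcal X_0$ consist of the losses
$$X^{ij}=\frac iN\,\mathbf 1\{\xi\in E_j,\ v\le\epsilon^i/p_j\},\qquad i=1,\dots,N,\quad j=1,\dots,J.$$
Put $\gamma_i=\epsilon^i/n$ and $\varrho=\max_i\{\mathrm{CVaR}_{\gamma_i}-i/N\}\in\mathcal R$.

Any $Y\in\mathcal X^n$ selects some $X^{ij}$ with probability at least $1/n$. Under $\mathbb P$, it then loses $i/N$ with probability at least $\gamma_i\mathbb P(E_j)/p_j$. Hence $\mathrm{CVaR}_{\gamma_i}(F_Y^{\mathbb P})\ge(i/N)\,\mathbb P(E_j)/p_j$. Taking the supremum over $\mathbb P$ gives $\rho(Y)\ge0$.

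Now let $X$ select $X^{ij}$ with probability $\theta_j/N$. Under every $\mathbb P\in\mathcal P$, it loses $i/N$ with probability at most $\epsilon^i/(cN)$. Choosing $t=(i-1)/N$ in the definition of the CVaR yields
$$\mathrm{CVaR}_{\gamma_i}(F_X^{\mathbb P})\le\frac{i-1}N+\frac1{\gamma_i}\Big(\frac{\epsilon^i}{cN^2}+\frac{\epsilon^{i+1}}c\Big).$$
Therefore
$$V_n(\mathcal P)\ge-\rho(X)\ge\frac1N\Big(1-\frac n{cN}\Big)-\frac{n\epsilon}c.$$
Let $\epsilon\downarrow0$, then let $c\uparrow\kappa$, and maximize over $N$. ∎

*Proof of Theorem 3.* Proposition 1 gives $V(\mathcal P)\ge\Gamma(\kappa)$. Since losses lie in $[0,1]$, we always have $V(\mathcal P)\le1$, which settles the case $\kappa=\infty$.

Otherwise, fix $c>\kappa$ and $\mathbb Q\in\mathcal P$ with $\mathbb P\le c\,\mathbb Q$ for all $\mathbb P\in\mathcal P$. Given $X\in\mathcal X$, put $F=F_X^{\mathbb Q}$, $m=\Gamma(c)$ and $\ell=\ell_{F,m}$. By Theorem 1, some $u$ satisfies $\mathbb E_{\mathbb Q}[\ell(X_u)]\le A(m)$. By (3),
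$$\mathbb E_{\mathbb P}[\ell(X_u)]\le cA(m)\le1\qquad\forall\mathbb P\in\mathcal P.$$
Now (1) and Lemma 1 give $\varrho(F^{\mathbb P}_{X_u})\le\varrho(F)+m\le\rho(X)+m$ for all $\mathbb P\in\mathcal P$. Thus $V(\mathcal P)\le\Gamma(c)$, and we let $c\downarrow\kappa$. ∎

The proof also gives a derandomization rule. Any pure strategy that minimizes the expected disutility $\mathbb E_{\mathbb Q}[\ell(\cdot)]$ has risk at most $\rho(X)+\Gamma(c)$. This rule does not require knowledge of $\varrho$.

**Remark 1 (Coherent Risk Measures).** *For $\kappa\ge3/2$, the construction in Proposition 1 uses $N=1$, so a single CVaR suffices to approach $V(\mathcal P)$. Without ambiguity, the supremum over coherent risk measures lies between $1/6$ and $1/4$. To see the lower bound, evaluate the two designs from the proof of Theorem 2 by $\max\{\mathrm{CVaR}_\epsilon,\ \frac12\mathrm{CVaR}_{\epsilon^2}+\frac12\mathbb E\}$. Each has risk at least $1/2$, while mixing them with probabilities $2/3$ and $1/3$ gives $1/3+O(\epsilon)$.*

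Convexity of the risk measure is essential for the gradual dependence on $\kappa$. Without it, any amount of ambiguity makes the entire loss range attainable.

**Proposition 2 (Nonconvex Risk Measures).** *If convexity is dropped from the definition of $\mathcal R$, then $V(\mathcal P)$ equals $1/2$ when $\mathcal P$ is a singleton and $1$ otherwise.*

The proof is in Appendix A.

## 5 Randomization with Finite Dice

A manager may accept a lottery over a few plans but not over thousands. We now bound the cost of such a restriction, independently of the size of the feasible set.

**Theorem 4 (Dice with $n$ Sides).** *Let $\mathcal P$ be contained in the convex hull of distributions $\mathbb P^1,\dots,\mathbb P^k$.*

*(i) If $n\le k$, then $V_n(\mathcal P)\le\Gamma(k/n)$.*

*(ii) If $n\ge k$, then $V_n(\mathcal P)\le1/(4J)\le3k/(4n)$, where $J=\lfloor(n+k)/(2k)\rfloor$.*

*If $\mathcal P$ is the convex hull of $k$ mutually singular distributions, then (i) is an equality, and $V_n(\mathcal P)\ge2k/(9n)$ for $n\ge k$. If $\mathcal P$ is a singleton, then*
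$$\frac1{4n}\le V_n(\mathcal P)\le\frac1{2n}.$$

The proof combines Theorem 1 with a variant of Carathéodory's theorem in which slack constraints count only fractionally. Both proofs are in Appendix B.

**Lemma 3 (Sparse Mixtures).** *Let $Z_1,\dots,Z_D:[0,1]\to[0,\infty]$ be measurable, with $\int Z_i\le1$ for each $i$ and $\sum_i\int Z_i\le n$ for an integer $n\ge1$. Then there are points $u_1,\dots,u_n$ and a probability vector $w$ such that $\sum_rw_rZ_i(u_r)\le1$ for all $i$.*

## 6 Computing Randomized Strategies

We turn to the algorithmic question of DKW, under the following assumptions.

- The state space is $\Xi=\{1,\dots,S\}$.
- The set $\mathcal P$ is a rational polytope, given by inequalities or by vertices.
- The feasible set is a finite, possibly exponentially large, set of loss vectors in $[0,1]^S$ with rational entries of at most $B$ bits.

The input size is $S+B$ plus the encoding length of $\mathcal P$. We access $\mathcal X_0$ through an oracle for the problem
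$$\text{(Nominal Problem)}\qquad\underset{X\in\mathcal X_0}{\text{minimize}}\quad\sum_{s=1}^Sg_s(X(s)),\tag{4}$$
where the functions $g_s$ are rational, piecewise linear, convex and nondecreasing. This is a risk-neutral problem without ambiguity. It may itself be hard, so the following result is a reduction.

**Theorem 5 (Approximation Scheme).** *Fix $\epsilon>0$. Under the above assumptions, a polynomial-time algorithm with an oracle for (4) computes a list $\mathcal L$ of finitely supported randomized strategies with the following property. For every $X\in\mathcal X$ there is $Y\in\mathcal L$ such that*
$$\rho(Y)\le\rho(X)+\epsilon\qquad\text{for all }\varrho\in\mathcal R.$$
*Given also an oracle that evaluates $\varrho$ on finitely supported distributions, a $2\epsilon$-optimal member of $\mathcal L$ can be found in polynomial time.*

The proof is in Appendix C. The running time is doubly exponential in a polynomial of $1/\epsilon$, so the theorem is a complexity result rather than a practical method. It has no counterpart for pure strategies.

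**Proposition 3 (Hardness of the Pure Problem).** *Fix $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds a pure strategy whose worst-case CVaR, at a level given in the input, is within $1-\delta$ of the best pure value. This holds even for instances in which (4) is solvable in polynomial time.*

*Proof.* Consider selecting $p$ items to minimize the maximum total cost over a list of nonnegative integer cost vectors. Unless P = NP, this problem has no constant-factor approximation (Kasperski et al. 2013). An optimum of zero is easy to detect, so assume that the optimum $C^*$ is positive.

Introduce one state per item and a dummy state. Let $C$ be $\lceil2/\delta\rceil$ times the sum of all costs. Divide each cost vector by $C$, place the remaining mass on the dummy state, and let $\mathcal P$ be the convex hull of the resulting distributions. Let $\mathcal X_0$ consist of the indicators of the $p$-item sets. Then (4) is solved by sorting.

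A selection with maximum cost $C'$ has worst-case $\mathrm{CVaR}_\gamma$ equal to $\min\{1,C'/(C\gamma)\}$. Try all $\gamma\ge1/C$ that are powers of $1/2$. For one of them, $C\gamma\in[2C^*/\delta,4C^*/\delta]$, so the best pure value is at most $\delta/2$. An error of $1-\delta$ then gives a value below 1, and hence $C'<4C^*/\delta$. This would be a constant-factor approximation. ∎

## 7 A Remark about Commitment

DKW point out that a manager who has seen the roll of the dice may prefer to switch to the best pure strategy. She may therefore need a commitment device, such as a contract with a third party. A fee for this service raises her risk by exactly the amount of the fee, so Theorem 3 determines how much such a device can be worth. No manager in our model benefits from paying more than $V(\mathcal P)$. For every smaller fee, there are a convex risk measure and a feasible set for which paying is strictly beneficial.

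## 8 Conclusion

For bounded losses and law invariant convex monetary risk measures, the maximal value of randomization is one quarter of the loss range when probabilities are known. It increases continuously with the ambiguity factor $\kappa$ and reaches the whole range exactly when $\kappa=\infty$. These values are suprema over risk measures and feasible sets, and our extremal examples involve rare events. A particular problem may offer a much smaller gain.

We have not determined the sharp constant for coherent risk measures when $\kappa<3/2$, nor the exact cost of a die with $n>k$ sides. We conjecture that the latter equals $1/(4n)$ without ambiguity. It would also be useful to improve the dependence on the accuracy in Theorem 5.

## A Proofs: Distributional Ambiguity

**Proof of Lemma 2.** Write $p(E)=\sup_{\mathbb P\in\mathcal P}\mathbb P(E)$, and suppose that the conclusion fails. Choosing $\theta_j$ proportional to $f_jp(E_j)$ then shows that
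$$\sum_jf_j\,p(E_j)\le c\sup_{\mathbb P\in\mathcal P}\sum_jf_j\,\mathbb P(E_j)\tag{5}$$
for all finite families of events $E_j$ and numbers $f_j\ge0$. Events with $p(E_j)=0$ affect neither side.

Let $\nu(E)$ be the supremum of $\sum_jp(E_j)$ over all finite measurable partitions of $E$. This set function is superadditive on disjoint sets and inherits countable subadditivity from $p$. It is thus a measure, and $\nu\ge\mathbb P$ for all $\mathbb P\in\mathcal P$. Applying (5) to partitions of the level sets of a simple function $f\ge0$ gives
$$\int f\,\mathrm d\nu\le c\sup_{\mathbb P\in\mathcal P}\int f\,\mathrm d\mathbb P.\tag{6}$$
In particular, $\nu(\Xi)\le c$. Every $\mathbb P\in\mathcal P$ has a $\nu$-density with values in $[0,1]$, so (6) extends by continuity to all $f\in L^2_+(\nu)$.

These densities form a bounded convex set $D\subseteq L^2(\nu)$. It is closed because convergence in $L^2(\nu)$ implies convergence in total variation. Hence $D$ is weakly compact, and $D-L^2_+(\nu)$ is closed and convex. If this set did not contain the constant $1/c$, strict separation would produce an $f\in L^2_+(\nu)$ violating (6). Some $\mathbb Q\in\mathcal P$ therefore has density at least $1/c$. Then $\mathbb P\le\nu\le c\,\mathbb Q$ for all $\mathbb P\in\mathcal P$, contradicting $c<\kappa$. ∎

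**Proof of Proposition 2.** The upper bound 1 is immediate. If $\mathcal P=\{\mathbb P\}$, choose $u$ with $\mathbb P(X_u>1/2)\le\mathbb P(X>1/2)$. For $t\in[0,1/2)$,
$$\mathbb P(X_u-\tfrac12>t)\le\mathbb P(X_u>\tfrac12)\le\mathbb P(X>t).$$
The outer inequality is trivial for all other $t$. Law invariance and monotonicity, applied to the quantile coupling, give $\rho(X_u)\le\rho(X)+1/2$.

For the lower bounds, choose $c<\kappa$ and $N$ with $cN>1$. We can always take $N=2$, and we can take $N=1$ if $\kappa>1$. Fix $\eta\in(1/(cN),1)$, and use the strategies from Proposition 1 with
$$\varrho=\max_i\{\mathrm{VaR}_{\eta\epsilon^i}-i/N\},\qquad\mathrm{VaR}_\gamma(F)=\min\{t:1-F(t)\le\gamma\}.$$
Since $\eta<1$, every pure strategy has risk at least 0. Under every $\mathbb P\in\mathcal P$, the randomized strategy loses more than $(i-1)/N$ with probability at most $\epsilon^i/(cN)+\epsilon^{i+1}/c$. For small $\epsilon$ this is at most $\eta\epsilon^i$, so its risk is at most $-1/N$. ∎

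## B Proofs: Finite Dice

**Proof of Lemma 3.** Discard the null set on which some $Z_i$ is infinite. The mean of an integrable random vector lies in the convex hull of its values. Hence the mean of $Z=(Z_1,\dots,Z_D)$ is a convex combination of finitely many values $z^r=Z(u_r)$.

Let $W$ be the polytope of probability vectors $w$ with $\sum_rw_rz^r\le\mathbf 1$. It contains the weights of this combination. Choose a vertex $w$ of $W$ that minimizes $\sum_i\sum_rw_rz_i^r$. The minimum is at most $n$, so the set $I$ of coordinates with $\sum_rw_rz^r_i=1$ has at most $n$ elements.

Suppose that $w$ has more than $n$ positive entries. If $|I|<n$, some nonzero perturbation of these entries preserves their sum and all coordinates in $I$. This is impossible at a vertex.

If $|I|=n$, all other coordinates of $z^r$ vanish whenever $w_r>0$. These points $z^r$ are affinely independent, since $w$ is a vertex. They therefore form a full-dimensional simplex in $\mathbb R^I$ with $\mathbf 1$ in its interior. The simplex then contains $(1-\tau)\mathbf 1$ for some $\tau>0$, which contradicts minimality. ∎

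**Proof of Theorem 4.** Fix $X\in\mathcal X$. For the relevant $m$, we construct $Y\in\mathcal X^n$ with
$$\mathbb E_{\mathbb P^j}(Y-t-m)_+\le\mathbb E_{\mathbb P^j}(X-t)_+\qquad\forall t\in[0,1],\ j=1,\dots,k.\tag{7}$$
By linearity, (7) extends to all $\mathbb P\in\mathcal P$, and Lemma 1 gives $\rho(Y)\le\rho(X)+m$.

*(i)* Put $m=\Gamma(k/n)$, $F_j=F_X^{\mathbb P^j}$ and $Z_j(u)=\mathbb E_{\mathbb P^j}[\ell_{F_j,m}(X_u)]$. Theorem 1 and (3) give $\int Z_j\le n/k\le1$. Lemma 3 and (1) then yield (7).

*(ii)* Put $m=1/(4J)$ and $h_i(x)=\min\{(Jx-i+1)_+,1\}$. Let $F_{ij}$ be the distribution of $h_i(X)$ under $\mathbb P^j$. For each $j$, consider the following functions of $u$:
$$\mathbb E_{\mathbb P^j}\big[\ell_{F_{ij},1/4}(h_i(X_u))\big]\quad(i=1,\dots,J),\qquad\frac{\mathbb E_{\mathbb P^j}(X_u-i/J)_+}{\mathbb E_{\mathbb P^j}(X-i/J)_+}\quad(i=1,\dots,J-1).$$
There are $k(2J-1)\le n$ of them, each with integral at most 1. Let $Y$ be the mixture provided by Lemma 3.

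For $t\in[(i-1)/J,i/J]$, set $\tau=Jt-i+1\in[0,1]$. For all $x\in[0,1]$,
$$(x-t)_+=\tfrac1J(h_i(x)-\tau)_++(x-i/J)_+,$$
$$(x-t-m)_+\le\tfrac1J(h_i(x)-\tau-\tfrac14)_++(x-i/J)_+.$$
Take expectations under $\mathbb P^j$, with $x=X$ in the first line and $x=Y$ in the second. The first terms on the right are ordered by (1). The second terms are ordered by construction if $i<J$, and they vanish if $i=J$. This proves (7). Moreover, $n<(2J+1)k\le3Jk$, so $1/(4J)\le3k/(4n)$.

The lower bounds follow from Proposition 1 and Example 2(ii). Indeed, $N=\lceil2/c\rceil$ gives $\Gamma(c)\ge2c/9$ for $c\le1$, and $N=2n$ gives $\Gamma(1/n)\ge1/(4n)$. Finally, $J\ge n/2$ when $k=1$. ∎

## C Proofs: Computing Randomized Strategies

**Proof of Theorem 5.** Let $d=\lceil3/\epsilon\rceil$. The index $i$ ranges over $0,\dots,d-1$.

**Step 1: Discretization.** Let $F$ and $G$ be distributions on $[0,1]$, and let $r\in\{1,2\}$. We claim that
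$$\pi_G(i/d)\le(1+1/d)^r\pi_F(i/d)\ \ \forall i\quad\Longrightarrow\quad\varrho(G)\le\varrho(F)+(r+1)/d.\tag{8}$$
Put $\eta=1-(1+1/d)^{-r}\le r/d$. For $t\in[0,1]$, let $t'=\lceil td\rceil/d$. Since $(z-\eta)_+\le(1-\eta)z$ on $[0,1]$,
$$\pi_G(t+1/d+\eta)\le(1-\eta)\pi_G(t')\le\pi_F(t')\le\pi_F(t).$$
Lemma 1 proves the claim.

For a strategy $X$, define $y_{si}(X)=\int_0^1(X_u(s)-i/d)_+\,\mathrm du$ and
$$K(X)=\Big\{z\in\mathbb R^d_+:\ \text{some }\mathbb P\in\mathcal P\text{ satisfies }z_i\le\sum_s\mathbb P_s\,y_{si}(X)\text{ for all }i\Big\}.$$
This set is compact, convex and downward closed in $\mathbb R_+^d$. By (8), the inclusion $K(Y)\subseteq(1+1/d)^2K(X)$ implies $\rho(Y)\le\rho(X)+\epsilon$ for all $\varrho\in\mathcal R$.

**Step 2: A polynomial family of target sets.** Fix $X\in\mathcal X$. By Carathéodory's theorem, a mixture of at most $Sd+1$ pure strategies has the same matrix $y$. Delete all probabilities below $1/((d+1)(Sd+1))$ and renormalize. The resulting strategy $X'$ satisfies $K(X')\subseteq(1+1/d)K(X)$.

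Let $\beta_i=\max\{z_i:z\in K(X')\}$. The positive probabilities in $X'$, the positive numbers $(X'_u(s)-i/d)_+$ and the positive vertex coordinates of $\mathcal P$ are at worst exponentially small in a polynomial of the input size. Thus $\beta_i=0$ or $\beta_i\ge2^{-q}$, for a computable, polynomially bounded integer $q$ that does not depend on $X$.

Choose $b_i\in\{0,1,2^{-1},\dots,2^{-q}\}$ with $\beta_i\le b_i\le2\beta_i$, and let $I=\{i:b_i>0\}$. Put $M=2d(d+1)$ and
$$H(a)=\max_{z\in K(X')}\sum_{i\in I}a_iz_i/b_i.$$
For $a\in\{0,\dots,M\}^I$, set $h_a=\lceil H(a)\rceil\in\{0,\dots,Md\}$. Define
$$K_{b,h}=\Big\{z\in\mathbb R_+^d:\ z_i=0\ \ \forall i\notin I,\quad\sum_{i\in I}a_iz_i/b_i\le h_a\ \ \forall a\in\{0,\dots,M\}^I\Big\}.$$
Clearly $K(X')\subseteq K_{b,h}$. Conversely, consider any real vector $a\ge0$ with largest entry $M$. Then $H(a)\ge M/2=d(d+1)$, and every $z\in K_{b,h}$ satisfies
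$$\sum_{i\in I}a_iz_i/b_i\le h_{\lceil a\rceil}\le H(a)+d+1\le(1+1/d)H(a).$$
Nonnegative directions suffice to separate a nonnegative point from a compact, convex, downward closed set. Therefore
$$K(X')\subseteq K_{b,h}\subseteq(1+1/d)K(X')\subseteq(1+1/d)^2K(X).\tag{9}$$
There are at most $(q+2)^d(Md+1)^{(M+1)^d}$ possible pairs $(b,h)$, which is polynomial for fixed $d$.

**Step 3: Computing the list.** For each possible pair $(b,h)$, we search for $Y$ with $K(Y)\subseteq K_{b,h}$. Equivalently, we seek a probability vector $w$ on $\mathcal X_0$ and a matrix $y\ge\sum_{X\in\mathcal X_0}w_X\,y(X)$ such that
$$\max_{\mathbb P\in\mathcal P}\sum_s\mathbb P_sy_{si}\le0\quad\forall i\notin I,\qquad\max_{\mathbb P\in\mathcal P}\sum_s\mathbb P_s\sum_{i\in I}\frac{a_iy_{si}}{b_i}\le h_a\quad\forall a\in\{0,\dots,M\}^I.$$
Dualizing the maxima, or listing the given vertices, yields a linear system with polynomially many rows. Only the columns for $w$ can be exponentially numerous.

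The multipliers $\lambda_{si}$ of the rows $y\ge\sum_Xw_X\,y(X)$ are nonnegative. Separation in the dual therefore requires minimizing $\sum_{s,i}\lambda_{si}(X(s)-i/d)_+$ over $\mathcal X_0$, which is an instance of (4). The ellipsoid method then decides feasibility in oracle-polynomial time and, if the system is feasible, returns a solution with polynomially many nonzero entries (Grötschel et al. 1988, Chapter 6). Add each strategy found to $\mathcal L$.

For the pair $(b,h)$ from Step 2, the system is feasible because of $X'$. By (9) and Step 1, its solution $Y$ has the required property.

**Step 4: Selecting a member.** For $Y\in\mathcal L$, compute $\beta_i=\max\{z_i:z\in K(Y)\}$ by linear programming. Consider the constantly many vectors $g$ whose entries $g_i\in[0,\beta_i]$ are multiples of $\beta_i/(d(d+1))$. For each, search for $\mathbb P\in\mathcal P$ with $\sum_s\mathbb P_sy_{si}(Y)\ge g_i$ for all $i$, and evaluate $\varrho(F_Y^{\mathbb P})$ if one exists. Let $\hat\rho(Y)$ be the largest value obtained.

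By convexity and downward closedness, $\beta/d\in K(Y)$. Hence $(dz+\beta/d)/(d+1)\in K(Y)$ for every $z\in K(Y)$. Rounding this point down gives a grid vector $g\in K(Y)$ with $z\le(1+1/d)g$. By (8),
$$\hat\rho(Y)\le\rho(Y)\le\hat\rho(Y)+2/d.$$
A minimizer of $\hat\rho$ over $\mathcal L$ is thus within $\epsilon+2/d\le2\epsilon$ of optimal. ∎
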